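\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathcal{B}}

\begin{document}
\title{Polynomial Time Non-Adaptive Reconstruction of Hypergraphs with Optimal Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the reconstruction of a hidden hypergraph of constant rank, with $n$ vertices, at most $m$ edges and arbitrary real weights, from additive queries. We prove that for all $m$ and $n$ there is a single set of
$$O\left(\frac{m\log n}{\log m}\right)$$
queries from whose answers \emph{every} such hypergraph is recovered in deterministic polynomial time. The set is produced, with high probability, by a randomized polynomial time algorithm. This number of queries is optimal. Bshouty and Mazzawi (STACS 2010) proved that it suffices information theoretically, and left open whether a polynomial time algorithm, adaptive or not, can achieve it.

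For rank $d$ and integer weights bounded by $poly(n^d/m)$, we also give a randomized non-adaptive polynomial time algorithm with the optimal number
$$O\left(\frac{m\log \frac{n^d}{m}}{\log m}\right)$$
of queries.

The main tool is a matrix identity that turns suitable batches of queries with entries in a large field into $(0,1)$-queries, at constant amortized cost.
\end{abstract}

\section{Introduction}
Let $G=(V,E,w)$ be a hypergraph on a known set $V$ of $n$ vertices. It has at most $m$ edges, each of size at most a constant $d$, and each edge has a non-zero real weight. The edges and the weights are hidden. An \emph{additive query} names a set $S\subseteq V$ and is answered by
$$Q_G(S)=\sum_{e\in E,\ e\subseteq S}w(e).$$
The task is to find $E$ and $w$. Equivalently, we must interpolate an $m$-sparse multilinear polynomial of degree $d$ from its values at points of $\{0,1\}^n$. The case $d=1$ is coin weighing with a spring scale, and the case $d=2$ is graph reconstruction.

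An algorithm is \emph{non-adaptive} if its list of queries is fixed before it sees any answer. We are interested in three properties together: non-adaptivity, an optimal number of queries, and polynomial running time.

The number of queries is well understood. Following the work on loops and graphs in \cite{L71,GK00,CK08,BM15}, Bshouty and Mazzawi \cite{BM10} proved that for every constant rank
$$\Theta\left(\frac{m\log n}{\log m}\right)$$
non-adaptive queries are necessary and sufficient. For unweighted hypergraphs, and for integer weights bounded by $poly(n^d/m)$, they gave the bound $\Theta(m\log(n^d/m)/\log m)$. Their probabilistic argument shows that the answers determine the hypergraph, but it gives no efficient way to find it. They listed polynomial time reconstruction as open for rank greater than two, and non-adaptive polynomial time reconstruction as open for every rank.

Efficient adaptive algorithms with an optimal number of queries are known for $d\le 2$. They are due to Bshouty \cite{B09} for unweighted loops and to Mazzawi \cite{M10} for unweighted graphs. For graphs with real weights, Kim \cite{K12} gave a randomized adaptive algorithm under a condition on the weights, and Choi \cite{C13} removed the condition. Liao and Chakrabarty \cite{LC23} single out the non-adaptive version of Choi's theorem as an outstanding open question. For unweighted loops with $m=n^\theta$, $0<\theta<1$, Hahn-Klimroth and M\"uller \cite{HM22} gave an efficient non-adaptive scheme of optimal order that succeeds with high probability. For $d\ge3$, the efficient algorithms known to us use order $m\log n$ queries or more. See Choi, Jung and Kim \cite{CJK}, and the recent adaptive algorithm of Erginbas et al.\ \cite{EKPR}, which allows growing $d$ and assumes that weights do not cancel.

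\begin{figure}[t]
\begin{center}
\begin{tabular}{l|c|c|c|}
 & Unlimited & Adaptive, & Non-adaptive,\\
 & time & poly.\ time & poly.\ time\\ \hline
Rank $1$, unweighted & \cite{GK00} & \cite{B09} & \cite{HM22}${}^\dag$, Theorem \ref{Th2}\\
Rank $1$, real weights & \cite{BM15} & \cite{C13} & Theorem \ref{Th1}\\ \hline
Rank $2$, unweighted & \cite{CK08} & \cite{M10} & Theorem \ref{Th2}\\
Rank $2$, real weights & \cite{BM15} & \cite{C13} & Theorem \ref{Th1}\\ \hline
Rank $>2$, unweighted & \cite{BM10} & Theorem \ref{Th2} & Theorem \ref{Th2}\\
Rank $>2$, real weights & \cite{BM10} & Theorem \ref{Th1} & Theorem \ref{Th1}\\ \hline
\end{tabular}
\caption{Algorithms with an optimal number of queries, randomization allowed. ${}^\dag$For $m=n^\theta$.}
\label{fig}
\end{center}
\end{figure}

We obtain the three properties together, for every constant rank, all $m$ and $n$, and arbitrary real weights (Theorem \ref{Th1}). As in \cite{BM10}, one set of queries works for all hypergraphs simultaneously. The set is now constructed in randomized polynomial time and decoded in deterministic polynomial time. The same bound follows for two related problems. One is learning a function of degree $d$ on the Boolean cube with $m$ non-zero Fourier coefficients, since such a function has at most $2^dm$ monomials. The other is reconstructing a weighted graph from cut queries, since the cut function is quadratic with at most $3m$ monomials.

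Theorem \ref{Th1} is also optimal for unweighted hypergraphs when $m\le n^{d-\Omega(1)}$. Theorem \ref{Th2} covers the remaining dense range. Together they supply all the missing entries of Figure \ref{fig}.

The proof rests on the following idea. If queries could have entries in a large field, then $2m$ Reed--Solomon syndromes would suffice, as in the interpolation algorithm of Ben-Or and Tiwari \cite{BT88}. Writing the entries in binary loses logarithmic factors. We avoid this loss with an identity
$$c\cdot I_k=\sum_{\rho=1}^{30k}g_\rho(c)E_\rho\qquad\mbox{for all }c\in\Z_p,$$
in which $k\le p^3$, the matrices $E_\rho$ have rank at most one and do not depend on $c$, and the functions $g_\rho$ take only the values $0$ and $1$. So multiplying $k$ quantities by the same field element costs only $30k$ multiplications by bits. The identity also lets us make the $d$ sides of a query disjoint, which the additive model requires. To create batches that share their multipliers, we hash all coordinates but one into a cyclic group much smaller than $m$. The syndromes are then periodic in those coordinates. A constant number of such hashed copies determines the hypergraph.

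Our results have two limitations. First, we do not construct the queries deterministically. The only random objects in Theorem \ref{Th1} are lossless expanders with polynomial imbalance, and we know of no explicit construction with the required degree (see \cite{AK19}). Second, the guarantee of Theorem \ref{Th2} holds for each fixed hypergraph, not for all of them at once. We have made no attempt to optimize the dependence on $d$.

Section 2 sets up the notation and proves the tools, including the identity above. Section 3 states and proves the two theorems.

\section{Preliminaries}
We write $[r]=\{1,\ldots,r\}$ and take logarithms to base $2$. The value $\chi[L]$ is $1$ if the statement $L$ holds and $0$ otherwise. The number of non-zero entries of $x$ is $wt(x)$, and $x$ is \emph{$k$-sparse} if $wt(x)\le k$. The symbol $*$ denotes the entrywise product. Throughout, $d$ is a constant. Hidden constants and the degrees of polynomial running times may depend on $d$ and on other parameters declared constant.

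\subsection{$d$-Dimensional Matrices}
Let $V=[n]$. A \emph{$d$-dimensional matrix} over a field $\FF$ is a map $A:V^d\to\FF$. For two such matrices put
$$\langle A,T\rangle=\sum_{u\in V^d}A(u)T(u).$$
A \emph{box} is the $(0,1)$-valued indicator of a set $S_1\times\cdots\times S_d$, where $S_1,\ldots,S_d\subseteq V$ are \emph{pairwise disjoint}.

Let $\KK$ be a finite extension of $\Z_p$. A family of matrices over $\KK$ has \emph{cost} at most $k$ if we can construct, in polynomial time, $k$ boxes whose span over $\KK$ contains the family. In that case Gaussian elimination expresses each member $T$ in terms of the boxes. So the values of $\langle A,\cdot\rangle$ on the $k$ boxes give every $\langle A,T\rangle$ in polynomial time. All our finite fields have polynomial size, so primes, generators and roots can be found by exhaustive search.

\subsection{Hypergraphs and the Additive Model}
Let $\binom{V}{\le d}$ be the family of non-empty subsets of $V$ of size at most $d$. We identify a weighted hypergraph of rank at most $d$ over $\FF$ with its weight vector $w\in\FF^{\binom{V}{\le d}}$. Its edges are the sets of non-zero weight. The class of such hypergraphs with at most $m$ edges is $\GG_{d,m}$.

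The answer $Q_G(S)$ is linear in $G$. Hence, if $G'$ is known, the answers for $G$ give the answers for $G-G'$ with no new queries.

Define the $d$-dimensional matrix $A_d^G$ by $A_d^G(u)=w(\{u_1,\ldots,u_d\})$ if $u_1,\ldots,u_d$ are distinct, and $A_d^G(u)=0$ otherwise. The next lemma is a form of Lemmas 2 and 3 of \cite{BM10}.

\begin{lemma}\label{box}
If $G$ has rank at most $d$ and $X$ is the box $S_1\times\cdots\times S_d$, then
$$\langle A_d^G,X\rangle=\sum_{I\subseteq[d]}(-1)^{d-|I|}\,Q_G\Big(\bigcup_{i\in I}S_i\Big).$$
\end{lemma}
\begin{proof}
Let $e\subseteq\bigcup_iS_i$ be an edge and let $J=\{i\mid e\cap S_i\ne\emptyset\}$. On the right, $w(e)$ has coefficient $\sum_{I\supseteq J}(-1)^{d-|I|}=\chi[J=[d]]$. Since $|e|\le d$, we have $J=[d]$ exactly when $e$ has one vertex in each $S_i$.
\end{proof}

\subsection{From $\Z_p$ to the Reals}
With real weights, time means the number of arithmetic operations and comparisons. With rational weights, our algorithms run in time polynomial in $n$ and the bit length of the answers.

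Uniqueness of reconstruction passes from $\Z_p$ to $\R$ \cite{BM10}. We show that efficient decoding does too. The proof combines Dixon's $p$-adic lifting \cite{D82} with the use of Diophantine approximation by Frank and Tardos \cite{FT87}. We need the following result \cite[Proposition 1.39]{LLL}. Given $\alpha\in\Q^k$ and a rational $0<\epsilon<1$, one can find in polynomial time a vector $z\in\Z^k$ and an integer $q$ with
\begin{equation}\label{lll}
1\le q\le 2^{k(k+1)/4}\epsilon^{-k}\qquad\mbox{and}\qquad\|q\alpha-z\|_\infty\le\epsilon.
\end{equation}

\begin{lemma}\label{lift}
Let $M$ be a $k\times N$ $(0,1)$-matrix and let $p$ be a prime. If every $m$-sparse $x\in\Z_p^N$ can be found from $Mx$ in deterministic polynomial time, then so can every $m$-sparse $x\in\R^N$.
\end{lemma}
\begin{proof}
Any set of at most $m$ columns of $M$ is independent over $\Z_p$, and therefore over $\R$. Let $y=Mx$, let $S$ be the support of $x$, and let $M_S$ consist of the columns in $S$. It is enough to find $S$.

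Suppose first that $y$ is an integer vector. A rational $y$ reduces to this case by scaling. Some $|S|\times|S|$ minor of $M_S$ is not divisible by $p$. By Cramer's rule, each $x_i$ with $i\in S$ is a fraction whose denominator is this minor and whose numerator is a non-zero integer of absolute value at most $k!\|y\|_\infty$. Choose the least $\tau$ with $p^\tau>k!\|y\|_\infty$. Then each such $x_i$ is a $p$-adic integer with a non-zero digit among its first $\tau$ digits.

Decoding $y\bmod p$ gives the vector $x^{(0)}\in\{0,\ldots,p-1\}^N$ of lowest digits. The vector $(x-x^{(0)})/p$ is supported in $S$, and its image under $M$ is the known integer vector $(y-Mx^{(0)})/p$. Repeating $\tau$ times gives the first $\tau$ digits of $x$, and so gives $S$.

Now let $y$ be real. We maintain a set $S'\subseteq S$, initially empty. Let $y'$ be the component of $y$ orthogonal to the columns in $S'$. If $y'=0$ then $S'=S$. Otherwise scale $y'$ so that $\|y'\|_\infty=1$. Put $H=(k+1)!$ and $\epsilon=1/(4H)$. By binary search, find a rational $\alpha$ with $\|\alpha-y'\|_\infty\le 2^{-k(k+1)/4}\epsilon^{k+1}$, and apply (\ref{lll}). Then $\|qy'-z\|_\infty\le 1/(2H)$. So $z\ne0$, and every $b\in\Z^k$ with $\|b\|_1\le H$ and $b^Ty'=0$ also satisfies $b^Tz=0$.

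The column space of $M_S$ contains $y'$. It is defined by equations that have at most $|S|+1$ non-zero coefficients, each a minor of $M_S$. These equations have $\ell_1$-norm at most $H$, so $z$ lies in that space. Taking $b$ to be a column in $S'$ shows that $z$ is orthogonal to these columns. Hence $z=M\tilde x$, where the support of $\tilde x$ is contained in $S$ but not in $S'$. The integer case finds this support, and we add it to $S'$. After at most $m$ rounds, $S'=S$.
\end{proof}

We also use the classical syndrome decoding of Reed--Solomon codes \cite{M69}.

\begin{lemma}\label{RS}
Let $\gamma_1,\ldots,\gamma_N$ be distinct non-zero elements of a finite field $\FF$. Every $m$-sparse $x\in\FF^N$ can be found in polynomial time from the $2m$ sums $\sum_ix_i\gamma_i^t$, $0\le t<2m$.
\end{lemma}

\subsection{Expanders}
Maps $h_1,\ldots,h_D:X\to Y$ form a \emph{$(k,\epsilon)$-expander} if
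$$\sum_{j=1}^D|h_j(S)|\ge(1-\epsilon)D|S|\qquad\mbox{for all $S\subseteq X$ with $|S|\le k$}.$$
A map $h:X\to Y$ is also viewed as the linear map $\FF^X\to\FF^Y$ given by $(hx)(y)=\sum_{u:h(u)=y}x(u)$. The next two lemmas are standard; see \cite{SS96,JXHC}. We include the short proofs.

\begin{lemma}\label{random}
Let $0<\epsilon,\delta<1$, $\sigma\ge4^{1/\epsilon}$, $|Y|\ge\sigma k$ and $D\ge\frac{2\log(2|X|/\delta)}{\epsilon\log\sigma}$. Then $D$ independent uniformly random maps form a $(k,\epsilon)$-expander with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Fix $S$ of size $s\le k$ and expose its $Ds$ images one at a time. Each repeats an earlier value of the same map with conditional probability at most $1/\sigma$. So $S$ violates the definition with probability at most $2^{Ds}\sigma^{-\epsilon Ds}\le\sigma^{-\epsilon Ds/2}$. The sum over all $S$ is at most $\sum_{s\ge1}(\delta/2)^s\le\delta$.
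\end{proof}

\begin{lemma}\label{decode}
If $h_1,\ldots,h_D$ form a $(2k,1/16)$-expander, then every $k$-sparse $x\in\FF^X$ can be found in polynomial time from $h_1x,\ldots,h_Dx$.
\end{lemma}
\begin{proof}
Let $x'(u)$ be the strict majority of the $D$ values $(h_jx)(h_j(u))$, or $0$ if there is none. Let $S$ be the support of $x$, and suppose $s=|S|\ge1$. Call $u\in X$ bad if $h_j(u)\in h_j(S\setminus\{u\})$ for at least $D/2$ values of $j$. If $u$ is not bad then $x'(u)=x(u)$.

Suppose there are more than $s/2$ bad elements. Let $U$ be the union of $S$ with $\lfloor s/2\rfloor+1$ of them, so $|U|\le2s$. Count the pairs $(u,j)$ for which $u\in U$ shares its $h_j$-value with another element of $U$. The bad elements give more than $Ds/4$ such pairs. But their number is at most $2\sum_j(|U|-|h_j(U)|)\le Ds/4$, a contradiction.

Therefore $wt(x-x')\le s/2$. We repeat with $x-x'$, for $\lfloor\log k\rfloor+1$ rounds in total.
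\end{proof}

\begin{lemma}\label{sets}
If $h_1,\ldots,h_D:V\to Y$ form a $(dk,\epsilon/d)$-expander, then the maps $e\mapsto h_j(e)$ from $\binom{V}{\le d}$ to $\binom{Y}{\le d}$ form a $(k,\epsilon)$-expander.
\end{lemma}
\begin{proof}
Let $E\subseteq\binom{V}{\le d}$ with $|E|\le k$. List its at most $dk$ vertices as $v_1,v_2,\ldots$ in order of non-increasing degree. Call $v_i$ a $j$-repeat if $h_j(v_i)\in h_j(\{v_1,\ldots,v_{i-1}\})$, and let $r_i$ be the number of such $j$. Expansion gives $r_1+\cdots+r_t\le\epsilon Dt/d$ for every $t$. Summation by parts gives
$$\sum_ir_i\deg(v_i)\le\frac{\epsilon D}{d}\sum_i\deg(v_i)\le\epsilon D|E|.$$
The map $h_j$ is injective on the vertices that are not $j$-repeats. So the members of $E$ that contain no $j$-repeat have distinct images under $h_j$. Summing over $j$ proves the lemma.
\end{proof}

\subsection{Preliminary Results}
In this subsection $p$ is a sufficiently large prime. We prove two identities, and then use them to bound the cost of certain families of matrices. The first identity is our main tool.

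\begin{lemma}\label{scalar}
In time $poly(p)$ one can construct an integer $k\le p^3$, functions $g_\rho:\Z_p\to\{0,1\}$ and vectors $\phi_\rho,\psi_\rho\in\Z_p^k$, for $\rho\in[30k]$, such that
$$c\cdot\chi[b=b']=\sum_\rho g_\rho(c)\,\phi_\rho(b)\,\psi_\rho(b')\qquad\mbox{for all $c\in\Z_p$ and $b,b'\in[k]$}.$$
\end{lemma}

Step 1 of the proof adapts the monomial construction used for interference alignment by Cadambe and Jafar \cite{CJ08}. Step 3 was suggested by the representations of scalar operators as sums of a few projections in \cite{KRS}.

\begin{proof}
Let $\Sigma,\Sigma'\subseteq\Z_p$. A \emph{$(k,C)$-scheme from $\Sigma$ to $\Sigma'$} is an identity
$$cI_k=\sum_{\rho=1}^{Ck}g_\rho(c)E_\rho\qquad\mbox{for all }c\in\Sigma,$$
where $g_\rho:\Sigma\to\Sigma'$ and each $E_\rho$ is a $k\times k$ matrix over $\Z_p$ of rank at most one. It can be composed with a $(k',C')$-scheme from $\Sigma'$ to $\Sigma''$:
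$$cI_{kk'}=\sum_\rho E_\rho\otimes g_\rho(c)I_{k'}=\sum_{\rho,\rho'}g'_{\rho'}(g_\rho(c))\,E_\rho\otimes E'_{\rho'}.$$
This is a $(kk',CC')$-scheme from $\Sigma$ to $\Sigma''$. We need a $(k,30)$-scheme from $\Z_p$ to $\{0,1\}$, and we build it in three steps. Put $\kappa=\lfloor\log p\rfloor$ and $\ell=\lceil\sqrt{\kappa+2}\,\rceil$.

\medskip
\noindent\textbf{Step 1}: \emph{A $(k_1,3)$-scheme from $\Z_p$ to $\{0,\ldots,\kappa+1\}$ with $k_1\le p^2$.}
Write $c=\sum_{i=0}^\kappa2^ia_i(c)$ in binary. For variables $z=(z_0,\ldots,z_\kappa)$ put $t_i=z_i-2^iz_0$, $i\in[\kappa]$, and
$$g_z(c)=\sum_{i=0}^\kappa z_ia_i(c)=z_0c+\sum_{i=1}^\kappa t_ia_i(c).$$
Let $\psi_z=(t^\mu)_\mu$ be the vector of all monomials of degree $\kappa$ in $t_1,\ldots,t_\kappa$. Its length is $k_1=\binom{2\kappa-1}{\kappa}\le p^2$. Regard $g_z$, and the identity function $\mathrm{id}$ of $\Z_p$, as vectors indexed by $c$. Let $e_\mu$ be the unit vectors of $\Z_p^{k_1}$. In the variables $z_0,t_1,\ldots,t_\kappa$, the vector-valued polynomial $P(z)=g_z\otimes\psi_z$ has the form
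$$P=\sum_{|\mu|=\kappa}z_0t^\mu\,(\mathrm{id}\otimes e_\mu)+\sum_{|\nu|=\kappa+1}t^\nu\,w_\nu$$
for some constant vectors $w_\nu$. The displayed monomials are distinct. Their number is
$$k_1+\binom{2\kappa}{\kappa+1}=k_1+\frac{2\kappa}{\kappa+1}k_1\le3k_1.$$

Let $Z$ be the set of non-negative integer vectors $z$ with $\sum_iz_i\le\kappa+1$. Then $|Z|\le4p^2$. The only polynomial over $\Z_p$ of degree at most $\kappa+1<p$ that vanishes on $Z$ is zero. Indeed, the polynomials $\prod_i\binom{z_i}{\nu_i}$, $\nu\in Z$, form a basis, and their evaluation matrix on $Z$ is unitriangular. So a linear functional that vanishes on all $P(z)$, $z\in Z$, vanishes on all coefficients of $P$. Hence these values span the same space as the coefficients. That space has dimension at most $3k_1$ and contains every $\mathrm{id}\otimes e_\mu$.

Choose a basis $\{P(z)\mid z\in Z_0\}$ of it, with $Z_0\subseteq Z$, and write
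$$\mathrm{id}\otimes e_\mu=\sum_{z\in Z_0}\phi_z(\mu)\,g_z\otimes\psi_z.$$
Evaluating at $c$ gives $cI_{k_1}=\sum_{z\in Z_0}g_z(c)\phi_z\psi_z^T$. For $z\in Z$, the function $g_z$ takes its values in $\{0,\ldots,\kappa+1\}$.

\medskip
\noindent\textbf{Step 2}: \emph{A $(1,2)$-scheme from $\{0,\ldots,\kappa+1\}$ to $\Sigma=\{0,\ldots,\ell-1\}$.}
Write $c$ with two digits in base $\ell$.

\medskip
\noindent\textbf{Step 3}: \emph{An $(\ell^\ell,5)$-scheme from $\Sigma$ to $\{0,1\}$.}
We first find, for each $c\in\Sigma$, idempotent $\ell\times\ell$ matrices $F_0(c),\ldots,F_4(c)$ with
\begin{equation}\label{five}
cI_\ell=\ell F_0(c)+F_1(c)-F_2(c)+F_3(c)-F_4(c).
\end{equation}
Let $F_0(c)$ be a diagonal $(0,1)$-matrix with $c$ ones. The diagonal matrix $cI_\ell-\ell F_0(c)$ has trace zero. If $s_i$ is the sum of its first $i$ diagonal entries, then it equals
$$\sum_{i=1}^{\ell-1}s_i\,(e_ie_i^T-e_{i+1}e_{i+1}^T).$$
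The terms with odd $i$ occupy disjoint $2\times2$ diagonal blocks, and so do the terms with even $i$. With $x=(1+s)/2$ we have
$$\begin{pmatrix}s&0\\0&-s\end{pmatrix}=\begin{pmatrix}x&1\\x(1-x)&1-x\end{pmatrix}-\begin{pmatrix}1-x&1\\x(1-x)&x\end{pmatrix}.$$
Both matrices on the right have trace $1$ and determinant $0$, so they are idempotent. Their direct sums, padded with zeros, give $F_1(c),F_2(c)$ for the odd terms and $F_3(c),F_4(c)$ for the even terms. This proves (\ref{five}).

An idempotent matrix is diagonalizable with eigenvalues in $\{0,1\}$. So $F_j(c)=\sum_{i=1}^\ell\omega_j(c,i)\Pi_j(c,i)$, where $\omega_j(c,i)\in\{0,1\}$ and the $\Pi_j(c,i)$, $i\in[\ell]$, are rank one matrices with sum $I_\ell$. These matrices depend on $c$. To remove the dependence, we give each $c$ its own tensor factor. For a function $\pi:\Sigma\to[\ell]$ define the rank one matrix
$$E_{j,\pi}=\bigotimes_{c'\in\Sigma}\Pi_j(c',\pi(c')).$$
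Then for each $c\in\Sigma$,
$$\sum_\pi\omega_j(c,\pi(c))\,E_{j,\pi}=I_\ell\otimes\cdots\otimes F_j(c)\otimes\cdots\otimes I_\ell,$$
with $F_j(c)$ in position $c$. Add these five identities with coefficients $\ell,1,-1,1,-1$. By (\ref{five}) the right side becomes $cI_{\ell^\ell}$. After the coefficients are absorbed into the matrices $E_{j,\pi}$, this is the required scheme.

\medskip
Since $\ell^\ell\le p$ for large $p$, the composition of the three steps is a $(k,30)$-scheme with $k\le p^3$. All steps take time $poly(p)$.
\end{proof}

In the second identity, the field element and the index $b'$ enter together through a $(0,1)$-valued function. It is a linear version of the Fourier constructions of detecting matrices; compare \cite{L71,B09}.

\begin{lemma}\label{fourier}
In time $poly(p)$ one can construct a non-empty set $\BB$ of size at most $8p^3$, and functions $f_\tau:\BB\times\Z_p\to\{0,1\}$ and $\Phi_\tau:\BB\to\Z_p$ for at most $3|\BB|$ indices $\tau$, such that
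$$c\cdot\chi[b=b']=\sum_\tau\Phi_\tau(b)f_\tau(b',c)\qquad\mbox{for all $c\in\Z_p$ and $b,b'\in\BB$}.$$
\end{lemma}
\begin{proof}
Let $\kappa=\lceil\log p\rceil$, $\ell=3\kappa$ and
$$\BB=\{b\in\Z_2^\ell\mid\ |wt(b)-\ell/2|<\sqrt\ell\}.$$
By Chebyshev's inequality, $|\BB|\ge\frac34 2^\ell$. For each $b\in\BB$ choose greedily a $\kappa$-dimensional subspace $W_b\subseteq\Z_2^\ell$, supported inside the support of $b$, whose non-zero vectors have weight at least $2\sqrt\ell$. This is possible because $2^\kappa(\ell+1)^{2\sqrt\ell}<2^{\ell/2-\sqrt\ell}$ for large $p$. For non-zero $v\in W_b$ we have $wt(b+v)<\ell/2-\sqrt\ell$. Hence $b+b'\notin W_{b'}$ for distinct $b,b'\in\BB$.

For $0\le c<p$, let $U_{b',c}$ be a union of $c$ of the $2^\kappa$ cosets of $W_{b'}^\perp$. If $v\notin W_{b'}$, the character $x\mapsto(-1)^{v^Tx}$ sums to zero on each coset. Therefore
$$\sum_{x\in U_{b',c}}(-1)^{b^Tx+b'^Tx}=2^{\ell-\kappa}\,c\cdot\chi[b=b'].$$
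For $\tau=(x,s)\in\Z_2^\ell\times\Z_2$, take $f_\tau(b',c)=\chi[x\in U_{b',c}\mbox{ and }b'^Tx=s]$ and $\Phi_\tau(b)=2^{\kappa-\ell}(-1)^{b^Tx+s}$.
\end{proof}

Let $\KK$ be an extension of $\Z_p$ of degree $O(1)$. Take any functions $c_i:V\to\KK$ for $i\in[d]$, $e_{ij}:V\to\KK$ for $1\le i<j\le d$, and $h:V\to[B]$. The family of $B$ matrices
$$T_b(u)=\prod_{i<j}\big(e_{ij}(u_i)-e_{ij}(u_j)\big)\cdot\prod_{i=1}^dc_i(u_i)\cdot\chi[h(u_d)=b],\qquad b\in[B],$$
is called a \emph{batch of width $B$}. For the rest of the paper put
$$r=3\Big(d-1+\binom d2\Big)+4.$$

\begin{lemma}\label{batch}
A batch of width $B\ge p^r$ has cost $O(B)$.
\end{lemma}
\begin{proof}
Expand every $c_i$ and $e_{ij}$ in a basis of $\KK$ over $\Z_p$. This places the batch in the span of $O(1)$ batches over $\Z_p$ of the same width. So assume $\KK=\Z_p$.

Let $t=d-1+\binom d2$ and $B_0=k^t|\BB|\le p^r$, with $k$ and $\BB$ as in Lemmas \ref{scalar} and \ref{fourier}. Split $[B]$ into $\lceil B/B_0\rceil\le2B/B_0$ groups of size at most $B_0$. For each group, set $c_d$ to zero on the vertices that $h$ maps outside it. It is therefore enough to show that a batch of width $B_0$ has cost $O(B_0)$. Identify $[B_0]$ with $\BB\times[k]^t$, and write $b=(b_0,\ldots,b_t)$ and $h=(h_0,\ldots,h_t)$.

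Pair the $t$ factors $c_i(u_i)$, $i<d$, and $e_{ij}(u_i)-e_{ij}(u_j)$, $i<j$, with the $t$ factors $\chi[h_s(u_d)=b_s]$, $s\in[t]$. By Lemma \ref{scalar}, a pair of the first kind equals
$$\sum_\rho\phi_\rho(b_s)\cdot g_\rho(c_i(u_i))\cdot\psi_\rho(h_s(u_d)).$$
With $x_\rho=g_\rho\circ e_{ij}$, a pair of the second kind equals
$$\sum_\rho\phi_\rho(b_s)\cdot\Big(x_\rho(u_i)\big(1-x_\rho(u_j)\big)-\big(1-x_\rho(u_i)\big)x_\rho(u_j)\Big)\cdot\psi_\rho(h_s(u_d)),$$
because the middle factor is $x_\rho(u_i)-x_\rho(u_j)$.

Multiply out. The indices $b_1,\ldots,b_t$ occur only in scalar coefficients. So every $T_b$ is a linear combination of matrices
$$X_\alpha(u)\cdot c'_\alpha(u_d)\cdot\chi[h_0(u_d)=b_0],$$
where $\alpha$ takes at most $(60k)^t$ values, and $X_\alpha$ and $c'_\alpha$ do not depend on $b$. Here $c'_\alpha$ is the product of $c_d$ and the $\psi$-factors, and $X_\alpha$ is a product of $(0,1)$-valued functions of single coordinates. For every $i<j$, this product contains a function of $u_i$ and the complementary function of $u_j$. Thus $X_\alpha$ is a box.

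By Lemma \ref{fourier}, all the displayed matrices are spanned by the boxes
$$X_\alpha(u)\cdot f_\tau\big(h_0(u_d),c'_\alpha(u_d)\big).$$
There are at most $(60k)^t\cdot3|\BB|=O(B_0)$ of them.
\end{proof}

\section{Reconstructing Hypergraphs in Polynomial Time}
We can now state our results.

\begin{theorem}\label{Th1}
Let $d,C\ge1$ be constants. There are a randomized polynomial time construction and a deterministic polynomial time decoder with the following property. Given $n$ and $2\le m\le n^d$, the construction outputs sets $S_1,\ldots,S_k\subseteq[n]$, where
$$k=O\left(\frac{m\log n}{\log m}\right),$$
together with the random choices it made. With probability at least $1-m^{-C}$, this output is such that, for \emph{every} $G\in\GG_{d,m}$ over $\R$, the decoder recovers $G$ from it and from $Q_G(S_1),\ldots,Q_G(S_k)$.
\end{theorem}

\begin{theorem}\label{Th2}
Let $d,C\ge1$ be constants and let $2\le m\le n^d/2$. There is a randomized non-adaptive polynomial time algorithm that asks
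$$O\left(\frac{m\log\frac{n^d}{m}}{\log m}\right)$$
queries and has the following property. For each $G\in\GG_{d,m}$ with integer weights of absolute value at most $(n^d/m)^C$, it outputs $G$ with probability at least $1-1/m$.
\end{theorem}

\subsection{Real Weights}
We first reduce Theorem \ref{Th1} to the following lemma.

\begin{lemma}\label{core}
Let $C\ge1$ and $0<\epsilon\le\frac1{2d(r+3)}$ be constants, and let $m$ be sufficiently large. Let $n\le m^2$, and let $p$ be a prime with $m^\epsilon\le p\le2m^\epsilon$. In randomized time $poly(m)$ one can construct $O(m)$ boxes such that the following holds with probability at least $1-m^{-C}$. Every $m$-sparse $A:V^d\to\Z_p$ that vanishes on the tuples with a repeated coordinate can be found, in deterministic time $poly(m)$, from the values of $\langle A,\cdot\rangle$ on these boxes.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Th1}]
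Replacing $m$ by a larger constant if necessary, we may assume that $m$ is sufficiently large. Put $m'=d!\,m$ and $\epsilon=1/(2d(r+3))$, and choose a prime $p$ between $(m')^\epsilon$ and $2(m')^\epsilon$. The vector of answers is the product of a $(0,1)$-matrix of polynomial size with the weight vector. By Lemma \ref{lift}, it is enough to decode $\GG_{d,m}$ over $\Z_p$.

First consider hypergraphs on the vertex set $Y=[m^2]$. For each $\ell\in[d]$, take the boxes of Lemma \ref{core} with dimension $\ell$, sparsity $m'$ and exponent $C+1$. Our $\epsilon$ is admissible for every $\ell\le d$. Replace each box by the $2^\ell$ queries of Lemma \ref{box}. This gives a list $\mathcal S$ of $O(m)$ subsets of $Y$.

To decode, go through $\ell=d,d-1,\ldots,1$. Subtract the edges of size greater than $\ell$, which are already known. The remaining hypergraph $G'$ has rank at most $\ell$, and $wt(A_\ell^{G'})\le m'$. Lemmas \ref{box} and \ref{core} give its edges of size $\ell$ and their weights.

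Now let $V=[n]$ be arbitrary. Choose random maps $h_1,\ldots,h_D:V\to Y$. By Lemma \ref{random} with $\sigma=m/(2d)$, for some
$$D=O\left(\frac{\log n}{\log m}\right)$$
they form a $(2dm,1/(16d))$-expander with probability at least $1-m^{-C-1}$. Our queries are the $O(mD)$ sets
$$h_j^{-1}(S),\qquad j\in[D],\ S\in\mathcal S.$$

Let $G_j$ be the hypergraph on $Y$ in which a set $f$ has weight $\sum_{e:h_j(e)=f}w(e)$. It has rank at most $d$ and at most $m$ edges, and $Q_{G_j}(S)=Q_G(h_j^{-1}(S))$. So we can decode every $G_j$. By Lemma \ref{sets}, the maps $e\mapsto h_j(e)$ form a $(2m,1/16)$-expander. Lemma \ref{decode} then recovers $G$ from $G_1,\ldots,G_D$.

We used $d+1$ random events. None depends on $G$, and each fails with probability at most $m^{-C-1}$.
\end{proof}

It remains to prove Lemma \ref{core}. Assume its hypotheses and put $\eta=1/(2d)$. Let $b$ be the least positive integer with
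$$N:=p^b-1\ge m^{1-\eta}.$$
Then $b=O(1)$ and $N<2pm^{1-\eta}$. Let $\KK$ be the extension of $\Z_p$ of degree $a=5b$, and let $\zeta\in\KK$ have multiplicative order $N$. The subgroup $\langle\zeta\rangle$ has index at least $p^{4b}\ge m^2$ in $\KK^*$. So we can choose elements $\beta_v\in\KK^*$, $v\in V$, in distinct cosets of $\langle\zeta\rangle$. Define
$$\Delta(u)=\prod_{i<j}(\beta_{u_i}-\beta_{u_j}).$$
Since $\Delta(u)\ne0$ whenever $u_1,\ldots,u_d$ are distinct, it is enough to find the $m$-sparse matrix $\Delta*A$.

The proof has three parts. The first expresses a run of consecutive powers through indicator functions. It uses low degree curves over a subfield, as in the polynomial evaluation data structure of Bhargava, Ghosh, Kumar and Mohapatra \cite{BGKM}. Put
$$L=\left\lfloor\frac{p}{(r+1)a}\right\rfloor,\qquad J=L^{r+1}=\Theta(p^{r+1}).$$

\begin{lemma}\label{curve}
There are maps $\lambda_z:\KK\to\KK$ and $\pi_z:\KK\to\Z_p^r$, for $z\in\Z_p$, computable in polynomial time, with the following property. Each function $\delta\mapsto\delta^j$ on $\KK$, $0\le j<J$, is a linear combination of the functions
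$$\delta\mapsto\lambda_z(\delta)\cdot\chi[\pi_z(\delta)=y],\qquad z\in\Z_p,\ y\in\Z_p^r.$$
\end{lemma}
\begin{proof}
For $i\in[r]$, let $P_{\delta,i}\in\Z_p[X]$ be the remainder of $X^{L^i}$ modulo the minimal polynomial of $\delta$. It has degree less than $a$, and $P_{\delta,i}(\delta)=\delta^{L^i}$. Put $\pi_z(\delta)=(P_{\delta,1}(z),\ldots,P_{\delta,r}(z))$. Let $\lambda_z$ be the Lagrange polynomial of degree $p-1$ that is $1$ at $z$ and $0$ on the rest of $\Z_p$.

Write $j=\sum_{i=0}^rj_iL^i$ in base $L$. The polynomial $X^{j_0}\prod_{i=1}^rP_{\delta,i}(X)^{j_i}$ has degree less than $(r+1)aL\le p$, and its value at $\delta$ is $\delta^j$. Interpolating it from its values on $\Z_p$ gives
$$\delta^j=\sum_{z\in\Z_p}\ \sum_{y\in\Z_p^r}z^{j_0}y_1^{j_1}\cdots y_r^{j_r}\cdot\lambda_z(\delta)\chi[\pi_z(\delta)=y].$$
The coefficients $z^{j_0}y_1^{j_1}\cdots y_r^{j_r}$ do not depend on $\delta$.
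\end{proof}

The second part recovers the matrix after all coordinates but one have been hashed into a small set.

\begin{lemma}\label{hashed}
Let $h_i:V\to\{0,\ldots,N_i-1\}$, $i\in[d-1]$, be any maps with $N_1\cdots N_{d-1}\le m^{1-\eta}$. In polynomial time one can construct $O(m)$ boxes such that, for every $m$-sparse $A$, the values of $\langle A,\cdot\rangle$ on them give in polynomial time the matrix
$$\hat A=(h_1\otimes\cdots\otimes h_{d-1}\otimes I)(\Delta*A).$$
The same holds with any other coordinate left unhashed.
\end{lemma}
\begin{proof}
Define
$$\gamma(u)=\beta_{u_d}\prod_{i=1}^{d-1}\zeta^{N_1\cdots N_{i-1}h_i(u_i)},\qquad T_t(u)=\Delta(u)\gamma(u)^t.$$
The total exponent of $\zeta$ is a mixed radix representation of a number less than $N$, and the $\beta_v$ lie in distinct cosets of $\langle\zeta\rangle$. So $\gamma(u)$ is an injective, non-zero function of the position $(h_1(u_1),\ldots,h_{d-1}(u_{d-1}),u_d)$ in $\hat A$. The values $\langle A,T_t\rangle$, $0\le t<2m$, are therefore the sums of Lemma \ref{RS} for the $m$-sparse matrix $\hat A$. It remains to show that $T_0,\ldots,T_{2m-1}$ have cost $O(m)$.

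By the choice of $\epsilon$, we have $NJ\le2p^{r+2}m^{1-\eta}\le2m$. Write each $t<2m$ as $t=t_0+Nj$, with $0\le j<J$ and $(t_0\bmod NJ)<N$. The number of values of $t_0$ is at most $N\lceil2m/(NJ)\rceil\le4m/J$.

Fix $t_0$. Because $\zeta^N=1$,
$$T_{t_0+Nj}(u)=T_{t_0}(u)\cdot(\beta_{u_d}^N)^j.$$
So only a function of the last coordinate varies with $j$. By Lemma \ref{curve}, these $J$ matrices are spanned by the matrices
$$T_{t_0}(u)\cdot\lambda_z(\beta_{u_d}^N)\cdot\chi[\pi_z(\beta_{u_d}^N)=y],\qquad z\in\Z_p,\ y\in\Z_p^r.$$
For each $z$ these form a batch of width $p^r$, with $e_{ij}(v)=\beta_v$. By Lemma \ref{batch}, the cost for one value of $t_0$ is $O(p^{r+1})=O(J)$. The total cost is $O(m)$.

The last statement holds because permuting the coordinates changes $\Delta$ only by a sign.
\end{proof}

The third part recovers a matrix from its hashed copies. Put $R=8d^2$ and $\sigma=\lceil m^{1/R}\rceil$. For each $\ell\in\{0,\ldots,R\}$, choose $D$ random maps from $V$ to a set of size $2\sigma^{\ell+1}$. Since $n\le m^2$, Lemma \ref{random} gives a \emph{constant} $D$ for which, with probability at least $1-m^{-C}$, the maps of level $\ell$ form a $(2\sigma^\ell,1/16)$-expander for every $\ell$. Assume that they do. Let $H_\ell$ be the linear map on $\KK^V$ obtained by stacking the $D$ maps of level $\ell$.

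The decoding below proceeds level by level, in the manner of generalized concatenated codes \cite{BZ74}.

\begin{lemma}\label{product}
Let $0\le s\le R$ be an integer and let $t\in[d]$. Every $\sigma^s$-sparse $F:V^t\to\KK$ can be found in polynomial time from the matrices
$$(H_{\ell_1}\otimes\cdots\otimes H_{\ell_t})F,\qquad0\le\ell_i\le s,\quad\ell_1+\cdots+\ell_t\le s+t-1.$$
\end{lemma}
\begin{proof}
We use induction on $t$. For $t=1$, apply Lemma \ref{decode} to $H_sF$.

Let $t>1$. For $u\in V^{t-1}$, call $F_u=F(u,\cdot)$ a fiber. We compute matrices $F^{(-1)}=0,F^{(0)},\ldots,F^{(s)}$ such that
$$F^{(\ell)}_u=F_u\qquad\mbox{whenever }wt(F_u)\le\sigma^\ell.$$
This holds for $\ell=-1$, and it implies $F^{(s)}=F$.

Suppose $F^{(\ell-1)}$ is known, and let $E=F-F^{(\ell-1)}$. A fiber $E_u$ can be non-zero only if $wt(F_u)>\sigma^{\ell-1}$. So $E$ has at most $\sigma^{s'}$ non-zero fibers, where $s'=\min(s,s-\ell+1)$. For each row $x$ of $H_\ell$, the $(t-1)$-dimensional matrix $u\mapsto x^TE_u$ is therefore $\sigma^{s'}$-sparse.

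To find this matrix by induction, we need its images under $H_{\ell_1}\otimes\cdots\otimes H_{\ell_{t-1}}$, for $\ell_i\le s'$ and $\ell_1+\cdots+\ell_{t-1}\le s'+t-2$. These are parts of $(H_{\ell_1}\otimes\cdots\otimes H_{\ell_{t-1}}\otimes H_\ell)E$. They are known by linearity, because $s'+t-2+\ell\le s+t-1$.

We thus obtain $H_\ell E_u$, and hence $H_\ell F_u$, for every $u$. Run the algorithm of Lemma \ref{decode} on $H_\ell F_u$ with $k=\sigma^\ell$, and let $F^{(\ell)}_u$ be its output. The output is correct whenever $wt(F_u)\le\sigma^\ell$. The recursion has constant depth and polynomial branching, so the time is polynomial.
\end{proof}

\begin{proof}[Proof of Lemma \ref{core}]
Since $m\le\sigma^R$, Lemma \ref{product} shows that it is enough to find $(H_{\ell_1}\otimes\cdots\otimes H_{\ell_d})(\Delta*A)$ for each of the $O(1)$ tuples of levels with $\sum_i\ell_i\le R+d-1$.

Fix such a tuple, and suppose without loss of generality that $\ell_d$ is its largest entry. Then $\ell_1+\cdots+\ell_{d-1}\le(1-1/d)(R+d-1)$. So for large $m$,
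$$\prod_{i=1}^{d-1}2\sigma^{\ell_i+1}\le2^d\sigma^{R-R/d+2d}=O\big(m^{1-3/(4d)}\big)\le m^{1-\eta}.$$
Apply Lemma \ref{hashed} to each of the $D^{d-1}=O(1)$ ways of choosing one map of level $\ell_i$ for every $i<d$. With $O(m)$ boxes we obtain $(H_{\ell_1}\otimes\cdots\otimes H_{\ell_{d-1}}\otimes I)(\Delta*A)$. The decoder then applies $H_{\ell_d}$ to the last coordinate.

The boxes do not depend on $A$, and the only random event used is that the maps of each level form an expander. This proves Lemma \ref{core}, and with it Theorem \ref{Th1}.
\end{proof}

\subsection{Bounded Integer Weights}
In the dense range we pack several small syndromes into one element of $\Z_p$.

\begin{proof}[Proof of Theorem \ref{Th2}]
Put $q=n^d/m\ge2$ and $W=q^C$. Let $\theta>0$ be a sufficiently small constant, depending on $d$ and $C$. If $q\ge n^\theta$, Theorem \ref{Th1} gives the result. If $n$ is bounded, we query all sets of size at most $d$. So assume that $q<n^\theta$ and that $n$ is large. Choose a prime $p$ between $n^{1/(2r)}$ and $2n^{1/(2r)}$.

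The decoder keeps an estimate $G'$, initially empty. Its edges have size $d$ and integer weights in $[-W,W]$. It works in stages $i=0,\ldots,\lceil\log\log m\rceil-1$. At the start of stage $i$, the hypergraph $G-G'$ has at most $\mu=m/2^i$ edges of size $d$, which we call \emph{errors}. We show that stage $i$ reduces this bound to $\mu/2$, except with probability $e^{-\sqrt n}$. Its queries will not depend on $G'$, and their number will be
\begin{equation}\label{stage}
O\left(\frac{\mu\log(n^d/\mu)}{\log m}\right)=O\left(\frac{m(i+\log q)}{2^i\log m}\right).
\end{equation}

\medskip
\noindent\textbf{The partition.}
Let $Q=\lceil n^d/\mu\rceil$, so that $2\le Q\le n^{2\theta}$. Using a fresh random permutation, split $V$ into classes of size $Q$, leaving out fewer than $Q$ vertices. A \emph{cell} consists of the $Q^d$ sets that have one vertex in each of $d$ given distinct classes. Only $O(Qn^{d-1})=o(\mu)$ sets of size $d$ lie in no cell. Call a cell \emph{heavy} if it contains more than $s=50\,d!\,Q^{d-1}$ errors.

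Condition on the positions of the vertices of an error $e$, and suppose $e$ lies in a cell. At most $dQ^{d-1}$ sets of this cell meet $e$. An error disjoint from $e$ lies in the cell with probability at most $2\,d!\,(Q/n)^d$. Since $\mu Q\le2n^d$, the expected number of errors in the cell is at most $5\,d!\,Q^{d-1}$. By Markov's inequality, the cell is heavy with probability at most $1/10$.

So the number $Z$ of errors in heavy cells has expectation at most $\mu/10$. A transposition affects only the cells that involve one of two classes, so it changes $Z$ by at most $2Qn^{d-1}$. Azuma's inequality, applied to the martingale that exposes the permutation, gives
$$\Pr[Z>\mu/5]\le\exp\left(-\frac{(\mu/10)^2}{2n(2Qn^{d-1})^2}\right)\le\exp\left(-\frac{n}{800Q^4}\right)\le e^{-\sqrt n}.$$

\medskip
\noindent\textbf{The queries.}
Let $P$ be the least prime larger than $\max(Q^d,4W)$, and let $\omega$ generate $\Z_P^*$. Let $y(v)\in\{0,\ldots,Q-1\}$ be the position of $v$ in its class. For $j\in[d]$ and $0\le t<2s$, let $c_{j,t}(v)\in\{0,\ldots,P-1\}$ be the integer representing $\omega^{t\,y(v)Q^{j-1}}$. For distinct classes $V_1,\ldots,V_d$ define the integer
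$$Y_t(V_1,\ldots,V_d)=\sum_{u\in V_1\times\cdots\times V_d}A_d^{G-G'}(u)\prod_{j=1}^dc_{j,t}(u_j).$$
Modulo $P$, these are the $2s$ sums of Lemma \ref{RS} for the errors in that cell. Also $|Y_t|<\Gamma/2$, where $\Gamma$ is the least odd integer larger than $4WQ^dP^d$. We have $\Gamma=Q^{O(1)}$, so $\Gamma\le p$ if $\theta$ is small enough. Put
$$g=\left\lfloor\frac{\log p}{\log\Gamma}\right\rfloor=\Omega\left(\frac{\log m}{\log Q}\right).$$

Fix $t$ and $V_1,\ldots,V_{d-1}$. Split the other classes into $B=\Theta(n/(Qg))\ge p^r$ groups of at most $g$ classes. For a group $U_0,U_1,\ldots$, the integer
$$\sum_l\Gamma^l\,Y_t(V_1,\ldots,V_{d-1},U_l)$$
has absolute value less than $p/2$. So its residue modulo $p$ determines it, and its balanced digits in base $\Gamma$ are the numbers $Y_t$.

These $B$ residues are the values of $\langle A_d^{G-G'},\cdot\rangle$ on one batch of width $B$ over $\Z_p$, defined as follows. For $j<d$, let $c_j$ be $c_{j,t}$ on $V_j$ and zero elsewhere. Let $c_d$ be $\Gamma^lc_{d,t}$ on the class $U_l$ of each group and zero elsewhere. Let $h$ give the group. For $j<j'$, let $e_{jj'}$ be the indicator of $V_j$, so that all difference factors equal $1$ on the support.

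By Lemmas \ref{batch} and \ref{box}, we obtain all the numbers $Y_t$ with
$$O\left(s\cdot\Big(\frac nQ\Big)^{d-1}\cdot\frac n{Qg}\right)=O\left(\frac\mu g\right)$$
queries. This is the bound (\ref{stage}).

\medskip
\noindent\textbf{The update.}
In each cell, fix one order of its classes and run the algorithm of Lemma \ref{RS}. If it returns an $s$-sparse vector, lift its entries to integers in $(-P/2,P/2)$ and add it to $G'$. Then reset to zero any weight of $G'$ outside $[-W,W]$.

Since $P>4W$, a cell that is not heavy is left with no errors. In a heavy cell at most $s$ weights change, so its number of errors at most doubles. If $Z\le\mu/5$, at most $2\mu/5+o(\mu)\le\mu/2$ errors remain.

\medskip
After the last stage, $G-G'$ has at most $m/\log m$ edges of size $d$, and at most $dn^{d-1}\le m/\log m$ smaller edges. We recover it using the queries of Theorem \ref{Th1} for $\lceil2m/\log m\rceil$ edges, with failure exponent $3$. Since $m\ge n^{1-\theta}$, this takes $O(m/\log m)$ queries. Summing (\ref{stage}) over $i$ gives $O(m\log q/\log m)$ queries in total. All of them are chosen in advance, and the total failure probability is at most $1/m$.
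\end{proof}

\end{document}
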